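\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\PR{\mathbb{P}}
\newcommand\EXP{\mathbb{E}}
\newcommand\X{\mathcal{X}}
\newcommand\Q{\widehat Q}
\newcommand\V{\widehat V}
\newcommand\ximin{\xi_{\min}}
\newcommand\AIS{\mathrm{AIS}}
\DeclareMathOperator\SPAN{span}
\DeclareMathOperator\SD{sd}

\title{Sharp convergence analysis of recurrent Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Q-learning (RQL) applies the Q-learning update to a recursively
computed agent state, which in a partially observable Markov decision process
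(POMDP) need not be Markov. Tabular RQL is known to converge under a fixed
exploration policy, but its sample complexity has not been determined. In this
paper, it is shown that, apart from a burn-in term, RQL comes within $\epsilon$
of its limit in $\widetilde O(\tau/(\ximin(1-\gamma)^4\epsilon^2))$ steps. Here
$\gamma$ is the discount factor, $\ximin$ is the smallest visitation frequency,
and $\tau$ is the number of visits over which the Bellman residual remains
predictable. A matching lower bound is proved for every sequence of learning
rates. Replaying the data lowers the exponent from four to three, which is
optimal among all estimators. It is also shown that nonincreasing learning rates
give almost sure convergence in all finite POMDPs if and only if
$\sum_n\alpha_n=\infty$ and $\alpha_n\log n\to0$. The underlying error bound
needs no ergodicity, and it yields an approximate information state guarantee
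under adaptive exploration.
\end{abstract}

\section{Introduction}

The statistical behavior of tabular reinforcement learning (RL) is well
understood when the state is observed. Write $B=1/(1-\gamma)$ for the effective
horizon. Up to logarithmic factors, estimating the optimal Q-function of a
Markov decision process (MDP) to accuracy $\epsilon$ takes $B^3/\epsilon^2$
samples per state-action pair~\cite{AMK13}, while Q-learning takes
$B^4/\epsilon^2$~\cite{LCC24}.

Much less is known for partially observable MDPs (POMDPs). A common practice is
to summarize the history by a recursively updated \emph{agent state} and to run
Q-learning on this summary. The resulting algorithm is called recurrent
Q-learning (RQL). Seyedsalehi, Akbarzadeh, Sinha, and
Mahajan~\cite[Theorem~2]{SASM23} showed that tabular RQL converges almost
surely, and they bounded the quality of the limit using approximate information
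states (AIS). Their theorem provides no rate. It also requires a fixed
exploration policy, a strictly positive stationary distribution, and the
particular learning rate $1/(1+n)$ at the $n$-th visit.

In this paper, we determine how fast RQL converges and which nonincreasing
learning rates make it converge.

\paragraph{Review of convergence results for Q-learning with non-Markovian states}
Asymptotic results for memoryless and finite-window agents appear
in~\cite{SJJ94,KY23}. Kara and Y\"uksel~\cite{KY24} need only ergodicity of the
data, but keep the learning rate $1/(1+n)$. Periodic and regularized variants
are studied under Robbins--Monro conditions in~\cite{SGM24,SGM25} (see
Remark~\ref{rem:RM}), and function approximation is studied in~\cite{Kar26}.

The closest finite-time result is that of Chandak et al.~\cite{CSBD24}, who
treat stationary environments and square-summable learning rates. Their
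Theorem~4 isolates the error caused by non-Markovianity as a random term but
does not give a rate for it. General bounds for contractive stochastic
approximation with Markov noise~\cite{CMSS24,SCM26} scale as $B^5$ when
specialized to Q-learning, even in MDPs. For finite windows, Jordan and
Kamgarpour~\cite{JK26} obtain an $\epsilon^{-2}$ rate with a model-based method,
assuming strictly positive transition and observation probabilities. Dong et
al.~\cite{DVZ22} bound the regret of an optimistic variant of Q-learning with an
agent state.

For MDPs, Li et al.~\cite{LCC24} prove that Q-learning along one trajectory
needs at most
$\widetilde O(B^4/(\ximin\epsilon^2)+t_{\mathrm{mix}}B/\ximin)$ steps. They also
prove a $B^4$ lower bound for synchronous Q-learning with constant or rescaled
linear learning rates. Peng~\cite{Pen26} refines the burn-in term using hitting
times. In an MDP the sampled Bellman residual is a martingale difference, and
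this is the property that RQL lacks.

\paragraph{Contributions}
First, we prove a finite-time bound for RQL that assumes neither a Markov
property nor a fixed exploration policy (Theorem~\ref{thm:general}). Second, we
use it to strengthen \cite[Theorem~2]{SASM23} under weaker assumptions on the
model (Theorem~\ref{thm:main}). We give a necessary and sufficient condition on
nonincreasing learning rates, and a sample complexity with leading term
$\tau B^4/(\ximin\epsilon^2)$. The parameter $\tau$ equals one in an MDP and is
at most a constant times the mixing time. Third, we show that no choice of
learning rates improves this term by more than logarithmic factors
(Theorem~\ref{thm:lower}). Fourth, we show that replay attains
$\tau B^3/(\ximin\epsilon^2)$ and that this is minimax optimal
(Theorem~\ref{thm:replay}). To our knowledge, these are the first bounds for
Q-learning with a non-Markovian state that are sharp in all four parameters.

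\section{Background}

\paragraph{POMDPs and agent states}
We use the notation of~\cite{SASM23}. At time $t\ge1$ the state, observation,
action, and reward are $S_t$, $Y_t$, $A_t$, and $R_t=r(S_t,A_t)$. The history is
$H_t=(Y_{1:t},A_{1:t-1})$, and $Q^\star_t(h_t,a)$ is the optimal history-based
Q-function for the discount factor $\gamma\in[0,1)$. The agent state
$Z_t=\sigma_t(H_t)\in\mathcal Z$ is computed by
$Z_{t+1}=f(Z_t,Y_{t+1},A_t)$. We call $X_t=(Z_t,A_t)$ the \emph{pair} visited at
time $t$ and set $\X=\mathcal Z\times\mathcal A$ and $d=|\X|$. For a table $Q$
on $\X$, we write $V(z)=\max_aQ(z,a)$, with the same decorations on both
letters. The norm $\|\cdot\|$ is the sup-norm, and
$\SPAN(\varphi)=\max\varphi-\min\varphi$. The letters $c$ and $C$ denote
positive absolute constants.

\paragraph{Approximate information state (AIS)}
Let $d_{\mathfrak F}$ be the integral probability metric of a function class
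$\mathfrak F$, and let $\rho_{\mathfrak F}$ be its Minkowski functional, so that
$|\int\varphi\,d\mu-\int\varphi\,d\mu'|\le
\rho_{\mathfrak F}(\varphi)d_{\mathfrak F}(\mu,\mu')$. The maps $\sigma_t$ and
an MDP $(\tilde P,\tilde r)$ on $\mathcal Z$ form an
$(\varepsilon_\AIS,\delta_\AIS)$ AIS-generator~\cite{SSSM22} if, for all $t$,
$h_t$, and $a$,
\begin{align*}
 \bigl|\EXP[R_t\mid h_t,a]-\tilde r(\sigma_t(h_t),a)\bigr|&\le\varepsilon_\AIS,\\
 d_{\mathfrak F}\bigl(\PR(Z_{t+1}=\cdot\mid h_t,a),
   \tilde P(\cdot\mid\sigma_t(h_t),a)\bigr)&\le\delta_\AIS .
\end{align*}
Let $\tilde Q^\star$ be the optimal Q-function of $(\tilde P,\tilde r)$. Then
\cite[Theorem~27]{SSSM22} and \cite[Theorem~1]{SASM23} give
\begin{equation}\label{eq:ais}
 \bigl|Q^\star_t(h_t,a)-\tilde Q^\star(\sigma_t(h_t),a)\bigr|\le B\eta_\AIS,
 \qquad
 \eta_\AIS\coloneqq\varepsilon_\AIS
   +\gamma\delta_\AIS\rho_{\mathfrak F}(\tilde V^\star).
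\end{equation}

\paragraph{Recurrent Q-learning}
Fix a deterministic sequence of learning rates $\alpha_n\in[0,1]$. If time $t$
is the $n$-th visit to the pair $x$, RQL sets
\begin{equation}\label{eq:rql}
 \Q_{t+1}(x)=(1-\alpha_n)\Q_t(x)+\alpha_n\bigl[R_t+\gamma\V_t(Z_{t+1})\bigr]
\end{equation}
and leaves the other entries unchanged.

\section{Theoretical results}

The sharp analyses of MDPs bound the conditional variance of a martingale noise.
For RQL the noise is correlated with the past, and hence with the iterates. We
avoid both martingale decompositions of the iterates and variance calculations
by comparing RQL with a concave transform of its limit. This reduces the problem
to a condition on the first moments of one scalar sequence per pair.

\subsection{Establishing a finite-time bound for RQL}

We use the following assumptions.
\begin{enumerate}[leftmargin=3em,itemsep=1pt]
\item[\textbf{(A1)}] The set $\X$ is finite, $R_t\in[0,1]$,
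 $\Q_1\in[0,B]^{\X}$, and every pair is visited infinitely often almost surely.
\item[\textbf{(A2)}] The state and observation spaces are finite, and
 $A_t\sim\pi_{\mathrm{expl}}(Z_t)$ for a fixed policy. The Markov chain
 $\Xi_t=(S_t,Y_t,Z_t,A_t)$ has a unique stationary distribution $\xi$, whose
 marginal on $\X$ satisfies $\ximin\coloneqq\min_x\xi(x)>0$.
\item[\textbf{(A3)}] The sequence $\alpha_n$ is nonincreasing.
\end{enumerate}
Bounded rewards and an arbitrary initial table can be brought to the ranges
in~(A1) by an affine change of scale. The iterates then stay in $[0,B]$.
Assumption~(A2) allows periodicity, transient states, and any initial
distribution. It is not used in this subsection.

Let $\mathcal F_t$ be the $\sigma$-field generated by $(X_{1:t},R_{1:t-1})$.
When a pair $x$ is fixed, $t_i$ denotes the time of its $i$-th visit.

\begin{definition}\label{def:cons}
Let $Q^\circ\in[0,B]^{\X}$ be deterministic and put
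$G_t=R_t+\gamma V^\circ(Z_{t+1})$. The table $Q^\circ$ is
\emph{$(k,\eta)$-consistent} if for each pair $x$ there is a probability vector
$(\mu_0,\dots,\mu_{k-1})$ such that, for all $i\ge1$,
\[
 \Bigl|\sum_{j=0}^{k-1}\mu_j\,\EXP[G_{t_{i+j}}\mid\mathcal F_{t_i}]-Q^\circ(x)\Bigr|
 \le\eta\quad\text{a.s.}
\]
\end{definition}

This is a condition of mixingale type~\cite{McL75}: looking ahead by fewer than
$k$ visits, the Bellman equation holds in conditional mean up to $\eta$. The
averaging over $j$ accommodates periodic environments. By the tower property,
the condition may be checked in any larger filtration. The optimal Q-function of
an MDP is $(1,0)$-consistent under every exploration rule.

A \emph{round} is a time interval in which, for every pair, the learning rates
applied to that pair sum to at least one. Let $s_m$ be the first time before
which every pair has been visited at least $m-1$ times. Let $M_m(t)$ be the
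largest number of disjoint rounds contained in $[s_m,t)$.

\begin{theorem}\label{thm:general}
Assume \textup{(A1)} and \textup{(A3)}, and let $Q^\circ$ be
$(k,\eta)$-consistent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item Fix integers $m,T\ge1$ and $\delta\in(0,1)$. With probability at least
 $1-\delta$, for all $t\le T+1$,
 \begin{equation}\label{eq:general}
  \|\Q_t-Q^\circ\|\le B\eta+3\sqrt{k\alpha_mB^3\log(2dT/\delta)}
   +Be^{-M_m(t)/(2B)} .
 \end{equation}
\item If $\sum_n\alpha_n=\infty$ and $\alpha_n\log n\to0$, then
 $\limsup_t\|\Q_t-Q^\circ\|\le B\eta$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Let $g(q)=\lambda^{-1}\log(1+\lambda q)$. Since $g$ is increasing, it commutes
with the maximum over actions. Since it is concave, it can be moved across a
Bellman update at a cost of $\lambda B/2$. Since $e^{\lambda g}$ is affine,
first moments of $G_t$ control exponential moments of $g(G_t)$. As a result, the
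running average of $g(G_t)$ at a pair $x$ exceeds $g(Q^\circ(x))$ by at most
about $\eta+k\alpha_m/\lambda$. The recursion multiplies these errors by $B$,
and optimizing $\lambda$ gives~\eqref{eq:general}. The full proof is in
Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
Several ingredients are classical. Splitting off an averaged noise comes
from~\cite{JJS94,Tsi94}, contraction over rounds from~\cite{EM03}, and the use
of monotonicity for sup-norm bounds from~\cite{Tsi94,Wai19}. Logarithmic
transforms are used for mean estimation in~\cite{Cat12}, and H\"older's
inequality for dependent sums in~\cite{Jan04}. What we add is the comparison
with $g(Q^\circ)$, which takes the place of the total-variance argument
of~\cite{AMK13,LCC24}.
\end{remark}

\subsection{Characterizing the convergence under a fixed exploration policy}

Under~(A2), let $r_\xi(x)$ and $P_\xi(\cdot\mid x)$ be the mean of $R_t$ and the
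law of $Z_{t+1}$ given $X_t=x$ when $\Xi_t\sim\xi$. Let $Q^\star_\xi$ be the
optimal Q-function of the MDP $(P_\xi,r_\xi)$. This is the limit identified
in~\cite{SASM23}.

Two time scales enter our bound. The \emph{memory} $\tau$ is the least positive
integer such that $Q^\star_\xi$ is $(\ell\tau,2^{-\ell}B)$-consistent for every
integer $\ell\ge1$. It is counted in visits to a single pair, and it equals one
when $Z_t=S_t$. Next, let $\mathsf P$ be the transition matrix of $\Xi_t$. The
\emph{averaging time} $\Theta$ is the least number $\Theta\ge1$ such that, for
every function $\varphi$, there is a function $u$ with
\begin{equation}\label{eq:poisson}
 u-\mathsf Pu=\varphi-\xi(\varphi),\qquad \SPAN(u)\le\Theta\SPAN(\varphi).
\end{equation}

\begin{lemma}\label{lem:memory}
Under \textup{(A1)} and \textup{(A2)}, $\Theta<\infty$ and
$\tau\le\lceil4\Theta\rceil$. If the law of the chain is within $1/4$ of $\xi$
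in total variation after $t_{\mathrm{mix}}\ge1$ steps from every state, then
$\Theta\le2t_{\mathrm{mix}}$.
\end{lemma}

Given $\epsilon\in(0,B]$, $\delta\in(0,1)$, and $T$, we write
\[
 \Lambda=\log(4B^2/\epsilon),\qquad L=\log(8dT^2/\delta).
\]

\begin{theorem}\label{thm:main}
Fix $\gamma\in[0,1)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item \textbf{Learning rates.} Let $\alpha_n$ satisfy \textup{(A3)}. Then
 $\Q_t\to Q^\star_\xi$ almost surely in every instance satisfying \textup{(A1)}
 and \textup{(A2)} if and only if
 \begin{equation}\label{eq:rates}
  \sum_n\alpha_n=\infty\quad\text{and}\quad\alpha_n\log n\to0 .
 \end{equation}
\item \textbf{Sample complexity.} Assume \textup{(A1)} and \textup{(A2)}, and
 let $\alpha_n=\nu/(\nu+n)$ with $\nu=34\lceil2B\Lambda\rceil$. If
 \begin{equation}\label{eq:complexity}
  T\ge\frac{C\Lambda L}{\ximin}
   \Bigl(\frac{\tau B^4\Lambda}{\epsilon^2}+\Theta B\Bigr),
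 \end{equation}
 then $\|\Q_{T+1}-Q^\star_\xi\|\le\epsilon$ with probability at least
 $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Sufficiency in~(a) follows from Theorem~\ref{thm:general}(b) and
Lemma~\ref{lem:memory}. For necessity, runs of logarithmic length in a sequence
of fair coins prevent convergence. For~(b), the first half of the trajectory
makes the learning rates small, and the second half contains $2B\Lambda$ rounds.
The lemma and the theorem are proved in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Part~(a) with $\alpha_n=1/(1+n)$ contains \cite[Theorem~2]{SASM23}. For
martingale noise, the sufficiency of~\eqref{eq:rates} is familiar from
stochastic approximation~\cite{Ben99}. Part~(b) with $Z_t=S_t$ recovers the rate
of~\cite{LCC24}. The learning rate in~(b) requires no knowledge of $\tau$,
$\Theta$, or $\xi$, and the number of hidden states does not appear
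in~\eqref{eq:complexity}.
\end{remark}

\begin{remark}\label{rem:RM}
Unlike in an MDP, the Robbins--Monro conditions $\sum\alpha_n=\infty$ and
$\sum\alpha_n^2<\infty$ do not suffice by themselves. Take $\gamma=0$, one agent
state, uniform actions in $\{0,1\}$, a uniform bit $S_1$,
$S_{t+1}=S_t+A_t\bmod2$, and $R_t=S_tA_t$. The chain is stationary, irreducible,
and aperiodic, and $Q^\star_\xi$ equals $1/2$ at action~$1$. Let $\alpha_n=1/n$
for even $n$ and $\alpha_n=0$ for odd $n$. Every even-numbered use of action~$1$
pays $1-S_1$, so its Q-value converges to $1-S_1$. Hence the statements in
\cite[Remark~2]{SASM23} and \cite[Theorem~1]{SGM25} need an additional
regularity condition, such as~(A3). The example does not concern the
time-indexed rates of~\cite{CSBD24}.
\end{remark}

\subsection{Characterizing the approximation error under adaptive exploration}

In practice the exploration depends on the current iterate, as in the
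$\varepsilon$-greedy rule, and then~(A2) fails. Theorem~\ref{thm:general} still
applies, with the AIS model as the reference.

\begin{corollary}\label{cor:ais}
Assume \textup{(A1)} and \textup{(A3)}. Suppose that $R_t$ is a function of
$H_{t+1}$ and that $(\sigma_t,\tilde P,\tilde r)$ is an
$(\varepsilon_\AIS,\delta_\AIS)$ AIS-generator with $0\le\tilde r\le1$. Let the
actions follow any randomized history-dependent policy, and fix $m,T,\delta$.
With probability at least $1-\delta$, for all $t\le T+1$,
\[
 \sup_{s,h_s,a}\bigl|\Q_t(\sigma_s(h_s),a)-Q^\star_s(h_s,a)\bigr|
 \le2B\eta_\AIS+3\sqrt{\alpha_mB^3\log(2dT/\delta)}+Be^{-M_m(t)/(2B)} .
\]
Under~\eqref{eq:rates}, the limit superior of the left side is at most
$2B\eta_\AIS$ almost surely.
\end{corollary}

\begin{proof}
Take $Q^\circ=\tilde Q^\star$. Its Bellman equation and the two AIS inequalities
give $|\EXP[G_t\mid H_t,A_t]-\tilde Q^\star(X_t)|\le\eta_\AIS$. The variables
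$(H_t,A_t)$ determine $(X_{1:t},R_{1:t-1})$, so $\tilde Q^\star$ is
$(1,\eta_\AIS)$-consistent. Now combine Theorem~\ref{thm:general}
with~\eqref{eq:ais}.
\end{proof}

Thus RQL reaches the level of the AIS error as fast as it would in an MDP. The
factor $\tau$ is needed only to locate $Q^\star_\xi$ more precisely than that.

\subsection{Establishing a matching lower bound}

The hard instances have two agent states, $K$ actions, and uniform exploration.
For a prescribed integer $\tau_0\ge1$, they satisfy (A1) and~(A2) with
\begin{equation}\label{eq:class}
 \tau\le4\tau_0,\qquad\ximin\ge\frac1{5K},\qquad\Theta\le CK\tau_0B .
\end{equation}
In particular, $K\tau_0\ge\tau/(20\ximin)$.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $0<\epsilon\le cB$, and
$K\ge CB^3\log(\tau_0B^2/\epsilon)$. There is an instance
satisfying~\eqref{eq:class} with the following property. For every deterministic
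sequence $\alpha_n\in[0,1]$, monotone or not, RQL started from $\Q_1\equiv B$
satisfies, with probability at least $3/4$,
\[
 \|\Q_t-Q^\star_\xi\|\ge\epsilon
 \quad\text{for all }t\le c\,K\tau_0B^4/\epsilon^2 .
\]
\end{theorem}

\begin{proof}[Proof outline]
Each entry of $\Q_t$ is a weighted average of past targets. If most of the
weight is on old targets, the entry inherits their overestimate. If most of it
is on recent targets, the entry is noisy, and the maximum over actions creates a
new overestimate. In both cases the error stays above a slowly decreasing
barrier. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
If $\epsilon\le B/\sqrt K$, then $\Theta B\le C\tau_0B^4/\epsilon^2$, so
Theorems~\ref{thm:main}(b) and~\ref{thm:lower} agree up to logarithmic factors
on these instances. For the smallest admissible $K$, this covers all
sufficiently small $\epsilon$. Overestimation by the maximum was identified
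in~\cite{TS93} and underlies the lower bound of~\cite{LCC24}. Transition
probabilities of order $1/B$ are used as in~\cite{AMK13}. The dichotomy between
old and recent targets is what allows arbitrary learning rates.
\end{remark}

\section{RQL with replay}

Theorem~\ref{thm:lower} exploits the fact that RQL never recomputes an old
target. Practical implementations store transitions and replay
them~\cite{KOQ19,SASM23}. We consider the idealized version in which all stored
transitions are replayed until the table stops changing. If each pair $x$ has
been visited $n(x)\ge1$ times by time $T$, this table is the unique solution of
\begin{equation}\label{eq:replay}
 \bar Q_T(x)=\frac1{n(x)}\sum_{i=1}^{n(x)}
  \bigl[R_{t_i}+\gamma\bar V_T(Z_{t_i+1})\bigr],\qquad x\in\X .
\end{equation}
Otherwise we set $\bar Q_T=0$. For an MDP, this is the plug-in estimator
of~\cite{AMK13}.

\begin{theorem}\label{thm:replay}
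\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item \textbf{Upper bound.} Assume \textup{(A1)} and \textup{(A2)}. If
 \[
  T\ge\frac{CL}{\ximin}\Bigl(\frac{\tau B^3\Lambda}{\epsilon^2}+\Theta\Bigr),
 \]
 then $\|\bar Q_T-Q^\star_\xi\|\le\epsilon$ with probability at least
 $1-\delta$.
\item \textbf{Lower bound.} Let $\gamma\ge1/2$, $0<\epsilon\le cB$, $K\ge2$, and
 $T\le cK\tau_0B^3/\epsilon^2$. There are two instances
 satisfying~\eqref{eq:class} such that every estimator of $Q^\star_\xi$ based on
 the first $T$ observed transitions has, on at least one of them, error greater
 than $\epsilon$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:replay}. It uses the same concave comparison,
with uniform weights.

\section{Conclusion}

We have determined the leading term of the worst-case sample complexity of
tabular RQL, with and without replay, up to logarithmic factors. In both cases
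the loss of the Markov property multiplies the MDP rate by the memory $\tau$ and
leaves the exponent of the horizon unchanged. We have also characterized the
nonincreasing learning rates for which RQL converges, and extended the AIS
guarantee on values to finite time and adaptive exploration. It would be
interesting to know whether the concave comparison extends to function
approximation, or to a representation that is learned together with the
Q-function.

\appendix

\section{Proof of claims in Theorem~\ref{thm:general}}\label{app:general}

For $\lambda>0$, let
\[
 g(q)=\lambda^{-1}\log(1+\lambda q),\qquad
 \kappa=\lambda B^2/2,\qquad U(x)=g(Q^\circ(x)).
\]
On $[0,\infty)$, the function $g$ is nonnegative, increasing, concave, and
$1$-Lipschitz. On $[0,B]$, it satisfies $0\le q-g(q)\le\kappa$. In particular,
$U\le Q^\circ$ and $\max_aU(z,a)=g(V^\circ(z))$. Since
$G_t=(1-\gamma)BR_t+\gamma V^\circ(Z_{t+1})$, concavity gives
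$g(G_t)\ge(1-\gamma)(BR_t-\kappa)+\gamma g(V^\circ(Z_{t+1}))$. That is,
\begin{equation}\label{eq:concave}
 R_t+\gamma g(V^\circ(Z_{t+1}))\le g(G_t)+(1-\gamma)\kappa .
\end{equation}

We prove upper bounds on $\Q_t-Q^\circ$. The lower bounds follow by
\emph{reflection}: replace $R_t$ by $1-R_t$ and every table $Q$ by $B-Q$. This
replaces $G_t$ by $B-G_t$ and preserves the inequality in
Definition~\ref{def:cons}. It also preserves~\eqref{eq:rql}, with a minimum over
actions in place of the maximum. The proofs use only that this operation is
monotone and commutes with $g$ and with adding constants, which is also true of
the minimum.

\subsection{Weighted averages of the transformed targets}

\begin{lemma}\label{lem:conc}
Let $Q^\circ$ be $(k,\eta)$-consistent and fix a pair $x$. Let $w_i\ge0$ be
deterministic and finitely supported, with $w_i=0$ for $i\le0$,
$\sum_iw_i\le1$, and $\sum_i(w_i-w_{i-1})^+\le\omega$. For every $y>0$, with
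probability at least $1-e^{-y}$,
\[
 \sum_iw_i\bigl[g(G_{t_i})-U(x)\bigr]\le\eta+k\omega(y/\lambda+B).
\]
\end{lemma}

\begin{proof}
We have $w_i\le\omega$ for all $i$, so we may assume $\omega>0$. Put
$\bar G_i=\sum_j\mu_jG_{t_{i+j}}$. For $0\le j<k$,
\[
 \sum_iw_i\bigl[g(G_{t_i})-g(G_{t_{i+j}})\bigr]
 =\sum_i(w_i-w_{i-j})g(G_{t_i})\le j\omega B .
\]
Averaging with the weights $\mu_j$ and using concavity, we get
\begin{equation}\label{eq:shift}
 \sum_iw_ig(G_{t_i})\le\sum_iw_ig(\bar G_i)+k\omega B .
\end{equation}
Define
\[
 J_i=\frac{1+\lambda\bar G_i}{1+\lambda(Q^\circ(x)+\eta)} .
\]
This variable is positive and $\mathcal F_{t_{i+k}}$-measurable. Consistency
gives $\EXP[J_i\mid\mathcal F_{t_i}]\le1$. As $w_i/\omega\le1$, Jensen's
inequality gives $\EXP[J_i^{w_i/\omega}\mid\mathcal F_{t_i}]\le1$. By successive
conditioning, the product of $J_i^{w_i/\omega}$ over one residue class of $i$
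modulo $k$ has mean at most one. H\"older's inequality over the $k$ classes
yields $\EXP\prod_iJ_i^{w_i/(k\omega)}\le1$. By Markov's inequality,
$\sum_iw_i\log J_i\le k\omega y$ with probability at least $1-e^{-y}$. Finally,
\[
 \lambda^{-1}\log J_i=g(\bar G_i)-g(Q^\circ(x)+\eta)\ge g(\bar G_i)-U(x)-\eta,
\]
and the claim follows from~\eqref{eq:shift}.
\end{proof}

For a pair $x$, define
\[
 W_{m,n}(x)=\sum_{i=m}^n\alpha_i\Pi_i\bigl[g(G_{t_i})-U(x)\bigr],
 \qquad\Pi_i=\prod_{j=i+1}^n(1-\alpha_j),
\]
with $W_{m,n}=0$ for $n<m$. For $n\ge m$,
\begin{equation}\label{eq:W}
 U(x)+W_{m,n}(x)=(1-\alpha_n)\bigl[U(x)+W_{m,n-1}(x)\bigr]+\alpha_ng(G_{t_n}).
\end{equation}
Hence $0\le U+W_{m,n}\le B$. The weights $\alpha_i\Pi_i$ sum to at most one.
Because $\alpha_i$ is nonincreasing and $\Pi_i$ is nondecreasing, their upward
increments sum to at most
$\alpha_m\Pi_m+\sum_{i=m+1}^n\alpha_i(\Pi_i-\Pi_{i-1})\le\alpha_m$. So
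Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:Wtail}
 \PR\bigl(W_{m,n}(x)>\eta+k\alpha_m(y/\lambda+B)\bigr)\le e^{-y}.
\end{equation}

\subsection{A pathwise comparison}

Fix $m$, and write $W_t(x)=W_{m,n}(x)$, where $n$ is the number of visits to $x$
before time $t$.

\begin{lemma}\label{lem:compare}
Let $s_m\le s\le t$ and $\zeta\ge0$. Suppose that $W_u(x)\le\zeta$ for all $x$
and all $u\in[s,t]$, and that $[s,t)$ contains $M$ disjoint rounds. Then
$\Q_t\le Q^\circ+\kappa+B\zeta+Be^{-M/(2B)}$.
\end{lemma}

\begin{proof}
Let $D_u=\Q_u-U-W_u-\kappa-\gamma B\zeta$ and $\Delta_u=\max_xD_u(x)^+$. Since
$U+W_s\ge0$, we have $\Delta_s\le B$. Since $1+\gamma B=B$,
\begin{equation}\label{eq:QU}
 \Q_u\le U+\kappa+B\zeta+\Delta_u,\qquad u\in[s,t].
\end{equation}
Take the maximum over actions and apply~\eqref{eq:concave}. This gives
\[
 R_u+\gamma\V_u(Z_{u+1})\le g(G_u)+\kappa+\gamma B\zeta+\gamma\Delta_u .
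\]
Let $x=X_u$, and let $\alpha$ be the learning rate used at time $u$. As
$u\ge s_m$, the recursion~\eqref{eq:W} applies. Subtracting it
from~\eqref{eq:rql} yields
\[
 D_{u+1}(x)\le(1-\alpha)D_u(x)+\alpha\gamma\Delta_u .
\]
The other entries do not change, so $\Delta_u$ is nonincreasing. During a round
that starts at time $v$, each update therefore satisfies
$D_{u+1}(x)-\gamma\Delta_v\le(1-\alpha)[D_u(x)-\gamma\Delta_v]$. For every pair,
the factors $1-\alpha$ in a round have product at most $e^{-1}$. After the
round,
\[
 \Delta\le\bigl[\gamma+e^{-1}(1-\gamma)\bigr]\Delta_v\le e^{-1/(2B)}\Delta_v .
\]
Thus $\Delta_t\le Be^{-M/(2B)}$. Now use~\eqref{eq:QU} and $U\le Q^\circ$.
\end{proof}

\subsection{Proof of part (a)}

Let $y=\log(2dT/\delta)\ge\log2$. If $t\le s_m$, if $\alpha_m=0$, or if
$k\alpha_mB>1$, the right side of~\eqref{eq:general} is at least $B$ and there
is nothing to prove. Otherwise, set
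\[
 \lambda=\sqrt{2k\alpha_my/B},\qquad\zeta=\eta+k\alpha_m(y/\lambda+B).
\]
Apply~\eqref{eq:Wtail} to every pair and every $n\in[m,T]$, for both the
original and the reflected process. With probability at least $1-\delta$, all
these variables are at most $\zeta$. Lemma~\ref{lem:compare} with $s=s_m$ then
gives~\eqref{eq:general}, because
\begin{equation}\label{eq:optimize}
 \kappa+B\zeta=B\eta+\sqrt{2k\alpha_mB^3y}+k\alpha_mB^2
 \le B\eta+3\sqrt{k\alpha_mB^3y}.
\end{equation}
The last step uses $k\alpha_mB^2\le\sqrt{k\alpha_mB^3}$ and $y\ge\log2$. \qed

\subsection{Proof of part (b)}

Fix $\lambda>0$, $\theta\in(0,1)$, and a pair. Let $n_j$ be the least $n$ with
$\alpha_1+\dots+\alpha_n\ge j\theta$, and let $m_j=\lceil j\theta/2\rceil$.
Since $\alpha_i\le1$, we have $m_j\le n_j$ and
$\sum_{i=m_j}^{n_j}\alpha_i\ge j\theta/2$. Therefore
\[
 W_{1,n_j}=W_{1,m_j-1}\prod_{i=m_j}^{n_j}(1-\alpha_i)+W_{m_j,n_j}
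 \le Be^{-j\theta/2}+W_{m_j,n_j}.
\]
Apply~\eqref{eq:Wtail} with $y=2\log j$. As $\alpha_{m_j}\log j\to0$, the
Borel--Cantelli lemma gives $\limsup_jW_{1,n_j}\le\eta$ almost surely.
By~\eqref{eq:W}, the $n$-th update changes $W_{1,\cdot}$ by at most $\alpha_nB$.
So $W_{1,n}\le W_{1,n_j}+\theta B$ for $n_j\le n<n_{j+1}$.

It follows that, almost surely, Lemma~\ref{lem:compare} applies with $m=1$,
$\zeta=\eta+2\theta B$, some finite $s$, and all $t\ge s$. By~(A1) and
$\sum\alpha_n=\infty$, there are infinitely many disjoint rounds. Hence
\[
 \limsup_t\max_x\bigl[\Q_t(x)-Q^\circ(x)\bigr]\le\kappa+B\eta+2\theta B^2 .
\]
Let $\lambda$ and $\theta$ tend to zero along a sequence, and reflect. \qed

\section{Proof of claims in Theorem~\ref{thm:main}}\label{app:main}

Let $E_x$ be the set of states of the chain $\Xi_t$ whose pair is $x$.

\subsection{Proof of Lemma~\ref{lem:memory}}

Since $\xi$ is unique, the range of $I-\mathsf P$ is the finite-dimensional
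space $\{\varphi:\xi(\varphi)=0\}$. The span is a norm on this space, so
$\Theta<\infty$. Under the mixing condition,
$\SPAN(\mathsf P^t\varphi)\le2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}\SPAN(\varphi)$.
The choice $u=\sum_{t\ge0}(\mathsf P^t\varphi-\xi(\varphi))$ then shows that
$\Theta\le2t_{\mathrm{mix}}$.

Fix $x$, and let $\mathsf P_x$ be the transition matrix of the chain
$(\Xi_{t_i})_{i\ge1}$ on $E_x$. By the ergodic theorem, the empirical
distribution of this chain converges to $\xi(\cdot\mid x)$, which is therefore
invariant for $\mathsf P_x$. Let $\varphi$ be a function on $E_x$ with mean zero
under $\xi(\cdot\mid x)$. Extend it by zero, which preserves its span and gives
$\xi(\varphi)=0$. Let $u$ be as in~\eqref{eq:poisson}.

Start the chain in $E_x$. The martingale $u(\Xi_t)+\sum_{s<t}\varphi(\Xi_s)$ is
bounded up to the first return to $E_x$. Optional stopping gives
$\varphi=u-\mathsf P_xu$ on $E_x$. Put $n=\lceil4\Theta\rceil$ and
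$\mathsf A=n^{-1}\sum_{j=0}^{n-1}\mathsf P_x^j$. Then
\[
 \SPAN(\mathsf A\varphi)=n^{-1}\SPAN(u-\mathsf P_x^nu)
 \le\tfrac12\SPAN(\varphi).
\]
The function $\mathsf A\varphi$ again has mean zero. Iterating, we get
$\|\mathsf A^\ell\varphi\|\le\SPAN(\mathsf A^\ell\varphi)\le
2^{-\ell}\SPAN(\varphi)$.

Now take $Q^\circ=Q^\star_\xi$ and
$\varphi=\EXP[G_t\mid\Xi_t=\cdot\,]-Q^\star_\xi(x)$. This function has span at
most $B$, and it has mean zero by the Bellman equation. By the strong Markov
property,
$\EXP[G_{t_{i+j}}\mid\Xi_{1:t_i}]-Q^\star_\xi(x)=\mathsf P_x^j\varphi(\Xi_{t_i})$.
Finally, $\mathsf A^\ell$ is a convex combination of powers $\mathsf P_x^j$ with
$j<\ell n$. So $Q^\star_\xi$ is $(\ell n,2^{-\ell}B)$-consistent. \qed

\subsection{Proof of part (a)}

Under~\eqref{eq:rates}, Lemma~\ref{lem:memory} and
Theorem~\ref{thm:general}(b) give
$\limsup_t\|\Q_t-Q^\star_\xi\|\le2^{-\ell}B^2$ almost surely for every $\ell$.
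This proves sufficiency.

For necessity, take one observation, one agent state, and one action. Let
$R_t=S_t$ be independent fair bits, and let $\Q_1=B$. Then $Q^\star_\xi=B/2$ and
\[
 \Q_{n+1}=\Q_n+\alpha_n(R_n-\Q_n/B).
\]
If $\sum\alpha_n<\infty$, choose $n_0$ with $\sum_{n>n_0}\alpha_n<1/4$. With
probability $2^{-n_0}$, the first $n_0$ rewards equal one. On this event,
$\Q_n\ge B-1/4>B/2$ for all $n$.

Suppose instead that $\alpha_n\log n\ge\theta>0$ for infinitely many $n$. For
each such $n$, place as many disjoint blocks of length
$\lfloor\frac12\log_2n\rfloor$ as possible in $(n/2,n]$. Each block consists of
ones with probability at least $n^{-1/2}$, so some block does with probability
tending to one. Hence, almost surely, this happens for infinitely many of these
$n$. For large $n$, such a block multiplies $B-\Q$ by
$\prod(1-\alpha_i/B)\le e^{-\theta/(2B)}<1$, where we use
$\alpha_i\ge\alpha_n$. This is incompatible with $B-\Q_n\to B/2$. \qed

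\subsection{Proof of part (b)}

Let $N_I(x)$ be the number of visits to $x$ in the time interval $I$.

\begin{lemma}\label{lem:visits}
Under \textup{(A2)}, with probability at least $1-\delta/2$, every pair $x$ and
every interval $I\subset[1,T]$ satisfy
\[
 \tfrac12\xi(x)|I|-\Theta L\le N_I(x)\le2\xi(x)|I|+2\Theta L .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the indicator of $E_x$. Choose $u$ in~\eqref{eq:poisson} with
$0\le u\le\Theta$. The functions $\psi_+=1+u/\Theta$ and $\psi_-=2-u/\Theta$
take values in $[1,2]$, and
$\mathsf P\psi_\pm=\psi_\pm\mp(\varphi-\xi(x))/\Theta$. Hence
\[
 \mathsf P\psi_+\le\psi_+e^{(\xi(x)-\varphi/2)/\Theta},\qquad
 \mathsf P\psi_-\le\psi_-e^{(\varphi-\xi(x)/2)/\Theta}.
\]
Iterating these inequalities over $I$ gives
\[
 \EXP e^{(N_I(x)/2-\xi(x)|I|)/\Theta}\le2,\qquad
 \EXP e^{(\xi(x)|I|/2-N_I(x))/\Theta}\le2 .
\]
By Markov's inequality and a union bound, the failure probability is at most
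$4dT^2e^{-L}=\delta/2$.
\end{proof}

For $C$ large, \eqref{eq:complexity} implies $\ximin T\ge16\nu\Theta L$. Work on
the event of Lemma~\ref{lem:visits}. Then $\nu+N_{[1,T]}(x)\le4\xi(x)T$, so
every learning rate applied to $x$ up to time $T$ is at least
$\nu/(4\xi(x)T)$. An interval $I$ of length
$\lceil16T/\nu\rceil\le17T/\nu$ contains at least
$\xi(x)|I|/4\ge4\xi(x)T/\nu$ visits to each pair $x$. It is therefore a round.

Each pair is visited at least $\ximin T/8$ times in the first
$\lfloor T/2\rfloor$ steps. With $m=\lceil\ximin T/8\rceil$, it follows that
\[
 \alpha_m\le\frac{8\nu}{\ximin T},\qquad M_m(T+1)\ge\frac\nu{34}\ge2B\Lambda .
\]
Let $\ell=\lceil\log_2(4B^2/\epsilon)\rceil\le3\Lambda$. Apply
Theorem~\ref{thm:general}(a) with $k=\ell\tau$, $\eta=2^{-\ell}B$, and failure
probability $\delta/2$. With probability at least $1-\delta$,
\[
 \|\Q_{T+1}-Q^\star_\xi\|\le\frac\epsilon4
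 +3\sqrt{\frac{8\ell\tau\nu B^3L}{\ximin T}}+\frac\epsilon4 .
\]
Since $\nu\le102B\Lambda$, the middle term is at most $\epsilon/2$
by~\eqref{eq:complexity}. \qed

\section{Proof of claims in Theorem~\ref{thm:lower}}\label{app:lower}

For both lower bounds we take $c=10^{-5}$ and $p=1/(4B)$. Since $B\ge2$, we have
$p\le1/8$ and $p(1-p)\ge7/(32B)$.

\subsection{The hard instances}\label{app:instance}

Let $K\ge2$ and $p_1,\dots,p_K\in[p,2p]$. The state consists of a position
$z\in\{0,1\}$, a counter modulo $K\tau_0$, and bits $b_1,\dots,b_K$. The
observation, the agent state, and the reward all equal $z$. Actions are uniform
on $\{1,\dots,K\}$. The transitions are as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item At position $0$, action $a$ leads to position $b_a$ and advances the
 counter. If the counter returns to zero, all bits are then redrawn
 independently, with $b_a\sim\mathrm{Bernoulli}(p_a)$.
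\item At position $1$, action $1$ keeps the position. Every other action leads
 to position $0$ with probability $p$. The counter and the bits do not change.
\end{itemize}
Initially the position and the counter are zero and the bits are freshly drawn.
The visits to position $0$ thus fall into \emph{periods} of $K\tau_0$ visits,
with independent bits in different periods. The actions taken at these visits
are independent, uniform, and independent of all bits. We now
verify~\eqref{eq:class}.

\paragraph{Averaging time}
From any state, consider the first visit to position $0$ after the next redraw.
The law of $\Xi_t$ at that time does not depend on the starting state, so the
stationary distribution is unique. A stay at position $1$ has mean length at
most $2/p$. The expected time until that visit is therefore at most
$(K\tau_0+1)(1+2/p)$. Optional stopping in the Poisson equation gives
$\Theta\le2(K\tau_0+1)(1+2/p)\le CK\tau_0B$.

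\paragraph{Visitation frequencies}
The law of large numbers over periods gives $P_\xi(1\mid0,a)=p_a$. Let $\xi_0$
and $\xi_1$ be the stationary probabilities of the two positions. Balancing the
flows gives $\xi_0K^{-1}\sum_ap_a=\xi_1p(1-1/K)$. Hence $1\le\xi_1/\xi_0\le4$
and $\ximin\ge1/(5K)$.

\paragraph{Memory}
Take $Q^\circ=Q^\star_\xi$. At a pair $(1,a)$, the conditional mean of $G_t$ is
exactly $Q^\star_\xi(1,a)$. Now condition on the whole past at the $i$-th visit
to $(0,a)$. Let $N$ be the number of further visits to this pair in the current
period. It is binomial, with $\EXP2^N\le(1+1/K)^{K\tau_0}\le e^{\tau_0}$. If
$N<j$, visit $i+j$ reads a bit that has not yet been drawn and is independent of
$N$. Its target then has mean $Q^\star_\xi(0,a)$. For
$j=4\ell\tau_0-1\ge3\ell\tau_0$, the conditional mean of $G_{t_{i+j}}$ therefore
differs from $Q^\star_\xi(0,a)$ by at most
\[
 B\,\PR(N\ge j)\le Be^{\tau_0}2^{-j}\le B(e/8^\ell)^{\tau_0}\le2^{-\ell}B .
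\]
Thus $\tau\le4\tau_0$.

\paragraph{Values}
We have $V^\star_\xi(1)=B$ and
$Q^\star_\xi(0,a)=\gamma[p_aB+(1-p_a)V^\star_\xi(0)]$. Hence
\begin{equation}\label{eq:value}
 V^\star_\xi(0)=v(\max_ap_a),\qquad v(q)=\frac{\gamma qB}{1-\gamma+\gamma q}.
\end{equation}

\subsection{Upward fluctuations of a Bernoulli sum}

\begin{lemma}\label{lem:anti}
Let $F$ be a constant plus a finite linear combination of independent
$\mathrm{Bernoulli}(p)$ variables with nonnegative coefficients. Let $\SD(F)$ be
its standard deviation. Then
$\PR\bigl(F\ge\EXP F+\frac12\SD(F)\bigr)\ge2^{-13}B^{-3}$.
\end{lemma}

\begin{proof}
We may assume that $\SD(F)>0$, and normalize $F$ to have mean zero and variance
one. A Bernoulli variable has third cumulant $p(1-p)(1-2p)\ge0$ and fourth
cumulant at most $p(1-p)$. Hence $\EXP F^3\ge0$ and
$\EXP F^4\le3+1/(p(1-p))\le8B$. Consider
\[
 \chi(y)=(y-\tfrac12)(y+1)^2=y^3+\tfrac32y^2-\tfrac12 .
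\]
We have $\chi(y)\le0$ for $y\le1/2$. For $y>1/2$, we have
$2y^3-\chi(y)=(y-1)^2(y+\frac12)\ge0$. By H\"older's inequality,
\[
 1\le\EXP\chi(F)\le2\,\EXP[F^3;\,F>\tfrac12]
 \le2(8B)^{3/4}\,\PR(F>\tfrac12)^{1/4}. \qedhere
\]
\end{proof}

\subsection{The iterates stay above a decreasing barrier}

Take $p_a=p$ for all $a$, and write $v=v(p)\le B/4$. Then $Q^\star_\xi(0,a)=v$
for all $a$. The entry $\Q_t(1,1)$ starts at $B$ and always receives the target
$1+\gamma B=B$. So $\V_t(1)=B$ at all times.

Number the visits to position $0$ by $i=1,2,\dots$, and condition on the actions
$a_i$ taken at these visits. Let $I_i$ be the bit read at visit $i$. Let
$q_s(a)$ be the value of $\Q(0,a)$ after $s$ visits, and let
$v_s=\max_aq_s(a)$. Unrolling~\eqref{eq:rql} gives
\begin{equation}\label{eq:unroll}
 q_s(a)=w_0B+\sum_{i\le s:\,a_i=a}w_i\,\gamma\bigl[I_iB+(1-I_i)v_{i-1}\bigr].
\end{equation}
The weights are nonnegative and sum to one. They depend on $s$, $a$, and the
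actions, but not on the bits.

Let $T=\lfloor cK\tau_0B^4/\epsilon^2\rfloor$, and define the barrier
$\phi_s=\epsilon(2-s/T)\in[\epsilon,2\epsilon]$ for $0\le s\le T$. With the same
weights, define
\[
 F_s(a)=w_0(B-v)+\sum_{i\le s:\,a_i=a}
  w_i\Bigl(\gamma\bigl[I_iB+(1-I_i)(v+\phi_{i-1})\bigr]-v\Bigr).
\]
This variable depends only on the bits of action $a$, so
$F_s(1),\dots,F_s(K)$ are independent. We claim that
\begin{equation}\label{eq:dichotomy}
 \EXP F_s(a)+\tfrac12\SD(F_s(a))\ge\phi_s
 \quad\text{for all $a$ and $1\le s\le T$.}
\end{equation}

Let $\gamma'=\gamma(1-p)$ and $\beta=5\epsilon/(2B)$. Then $\gamma'\ge7/16$ and
$1-\gamma'\le5/(4B)$. The Bellman equation for $v$ gives
\[
 \EXP F_s(a)=w_0(B-v)+\sum_iw_i\gamma'\phi_{i-1}.
\]
Every index satisfies $\gamma'\phi_{i-1}\ge\gamma'\phi_s\ge\phi_s-\beta$. Call
an index $i\ge1$ \emph{recent} if $s-i<12T/B$. If $i$ is not recent, then
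\[
 \gamma'\phi_{i-1}\ge\gamma'\phi_s+\frac7{16}\cdot\frac{12\epsilon}B
 \ge\phi_s+\beta .
\]
Also $B-v\ge3B/4\ge\phi_s+\beta$. If the recent indices have total weight at
most $1/2$, it follows that $\EXP F_s(a)\ge\phi_s$, and~\eqref{eq:dichotomy}
holds.

Suppose now that they have weight more than $1/2$. The coefficient of $I_i$ in
$F_s(a)$ is $w_i\gamma(B-v-\phi_{i-1})\ge w_iB/4$. So all coefficients are
nonnegative, and the recent ones sum to at least $B/8$. The recent indices meet
$J$ periods, where
\[
 J\le\frac{12T}{BK\tau_0}+2\le\frac{13cB^3}{\epsilon^2}.
\]
Within one period, action $a$ always reads the same bit. By the Cauchy--Schwarz
inequality,
\[
 \SD(F_s(a))^2\ge p(1-p)\frac{(B/8)^2}J\ge\frac B{300J}
 \ge\frac{25\epsilon^2}{B^2}=4\beta^2 .
\]
As $\EXP F_s(a)\ge\phi_s-\beta$, this proves~\eqref{eq:dichotomy}.

By~\eqref{eq:dichotomy}, Lemma~\ref{lem:anti}, and independence,
\[
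 \PR\bigl(\max_aF_s(a)<\phi_s\text{ for some }1\le s\le T\bigr)
 \le T\exp(-2^{-13}K/B^3).
\]
We have $\log(4T)\le\log K+2\log(\tau_0B^2/\epsilon)$ and
$\log(\tau_0B^2/\epsilon)\ge\max\{1,\log B\}$. Hence the right side is at most
$1/4$ when $K\ge CB^3\log(\tau_0B^2/\epsilon)$ and $C$ is large.

Outside this event, we show by induction that $v_s\ge v+\phi_s$ for all
$s\le T$. This holds for $v_0=B$. If it holds for all indices below $s$,
then~\eqref{eq:unroll} gives $q_s(a)\ge v+F_s(a)$ for every $a$, and so it holds
for $s$. Before time $t$ there are fewer than $t$ visits to position $0$.
Therefore $\V_t(0)\ge v+\epsilon$ for all $t\le T$. The probability bound holds
for every sequence of actions, which completes the proof. \qed

\section{Proof of claims in Theorem~\ref{thm:replay}}\label{app:replay}

\subsection{Proof of the upper bound}

The right side of~\eqref{eq:replay} is a $\gamma$-contraction that preserves
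$[0,B]^{\X}$, so $\bar Q_T$ is well defined and lies in this set. By
Lemma~\ref{lem:visits}, with probability at least $1-\delta/2$, every pair has
$n(x)\ge m\coloneqq\lceil\ximin T/4\rceil$.

We use the notation of Appendix~\ref{app:general} with $Q^\circ=Q^\star_\xi$,
$\ell=\lceil\log_2(4B^2/\epsilon)\rceil$, $k=\ell\tau$, and $\eta=2^{-\ell}B$.
The assumption on $T$ and $\epsilon\le B$ ensure that $kB\le m$. Let
\[
 \lambda=\sqrt{2kL/(mB)},\qquad\zeta=\eta+(k/m)(L/\lambda+B).
\]
For $n\ge m$, the uniform weights on $\{1,\dots,n\}$ satisfy the conditions of
Lemma~\ref{lem:conc} with $\omega=1/m$. So, with probability at least
$1-2dTe^{-L}\ge1-\delta/2$,
\[
 \frac1n\sum_{i=1}^ng(G_{t_i})\le U(x)+\zeta
 \quad\text{for all $x$ and $m\le n\le T$,}
\]
and the same holds for the reflected process.

Work on the intersection of the two events. Let
$\Delta=\max_x[\bar Q_T(x)-U(x)]$, so that $\bar V_T\le g(V^\circ)+\Delta$.
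Substituting this into~\eqref{eq:replay} and using~\eqref{eq:concave} gives
$\Delta\le\zeta+(1-\gamma)\kappa+\gamma\Delta$. Hence
$\bar Q_T\le Q^\circ+\kappa+B\zeta$. Reflect, and use~\eqref{eq:optimize} with
$1/m$ and $L$ in place of $\alpha_m$ and $y$. We obtain
\[
 \|\bar Q_T-Q^\star_\xi\|\le B\eta+3\sqrt{kB^3L/m}\le\epsilon
\]
for $C$ large. \qed

\subsection{Proof of the lower bound}

Consider two instances from Appendix~\ref{app:instance}. The first has $p_a=p$
for all $a$. The second differs only in that
$p_1=p'\coloneqq p+10\epsilon/B^2\le2p$. By~\eqref{eq:value}, for $q\in[p,2p]$,
\[
 v'(q)=\frac\gamma{(1-\gamma+\gamma q)^2}\ge\frac{2B^2}9 .
\]
So the two tables $Q^\star_\xi$ are more than $2\epsilon$ apart.

The first $T$ observed transitions are a function of the first
$\lceil T/(K\tau_0)\rceil\le2cB^3/\epsilon^2$ draws of $b_1$ and of independent
randomness that has the same law in both instances. The Kullback--Leibler
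divergence of the second law of the data from the first is therefore at most
\[
 \frac{2cB^3}{\epsilon^2}\cdot\frac{(p'-p)^2}{p(1-p)}\le920c<\frac1{100}.
\]
By Pinsker's inequality, their total variation distance is less than $1/10$. No
estimate is within $\epsilon$ of both tables, so the two error probabilities sum
to at least $9/10$. \qed

\section{Limitations}

Our results are for the tabular setting, and we report no experiments. The lower
bounds concern the leading terms only. We do not claim that the logarithmic
factors or the terms involving $\Theta$ are optimal. Theorem~\ref{thm:lower}
uses the initialization $\Q_1\equiv B$ and a number of actions polynomial in
$B$. It shows that Theorem~\ref{thm:main}(b), which holds for every
initialization and every number of actions, has a sharp leading term. It does
not exclude faster rates in special cases.

Theorem~\ref{thm:main}(a) covers nonincreasing learning rates indexed by visits.
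For the particular rate $1/(1+n)$, the asymptotic result of~\cite{KY24} applies
to ergodic environments that need not satisfy our uniform consistency condition.
Finally, Corollary~\ref{cor:ais} requires the rewards to be part of the history.
It confines the iterates to a neighborhood of $Q^\star$ but does not assert that
they converge.

\end{document}
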